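\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nsf}{N_{\mathrm{sf}}}
\newcommand{\Nof}{N_{\mathrm{of}}}

\begin{document}

\title{\textbf{Entropy and the Worst-Case Size of Formal Abstractions:\\ State Feedback Doubles the Exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{\textit{abstract:}} Finite abstractions are used to verify and control continuous-state stochastic systems, and recently also to regulate their predictability, as measured by the KL divergence to uniform. We show that predictability in turn governs how large an abstraction may have to be. Consider Markov decision processes with fixed finite sets of at least two actions and two labels, whose initial and transition densities relative to uniform are measurable and at most $e^{D}$. Let the horizon $K$ be at least $3D$ and the error $\varepsilon$ at most $D^{-4}$, with $\log(K/\varepsilon)=o(D)$. In the worst case, the smallest finite model that preserves the optimal state-feedback value of every specification on the labels has $e^{(2+o(1))D}$ state-action pairs. The smallest one that preserves the label distribution under every output-feedback policy has $e^{(1+o(1))D}$. Neither dimension nor smoothness enters the upper bounds except through $D$. The same two exponents hold in high dimension, in the worst case over drifts, for additive noise on the torus whose i.i.d.\ coordinates have a bounded non-uniform density. There, $D$ is exactly the KL divergence to uniform per time step. For bounded densities, the state-feedback exponent is attained by random sampling, and with high probability one sample yields near-optimal entropy-regularized controllers for all specifications and regularization weights.

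\section{Introduction}

An abstraction replaces a continuous-state stochastic system by a finite model, on which many specifications can then be verified or enforced~\cite{Abate,Lahijanian,Lavaei}. Van Zutphen, Delimpaltadakis and Antunes~\cite{source} recently added predictability to the properties that can be treated in this way. They measure it by the Kullback--Leibler (KL) divergence of the trajectory distribution to uniform, bound it through interval abstractions, and synthesize controllers that trade it against cost. Their discretizations never have a larger divergence than the system, and a uniform partition into $N$ cells carries at most $\log N$ per step. This suggests reversing the roles, and asking whether predictability determines the size that an abstraction needs.

The classical answer to the size question is geometric. For Lipschitz kernels in dimension $d$, a grid with order $(K/\varepsilon)^{d}$ cells has error $\varepsilon$ over horizon $K$~\cite{Abate,Lavaei}. Convergence of uncertain abstractions under refinement is studied in~\cite{Gracia}. Lower bounds are known for the number of model evaluations in dynamic programming~\cite{Chow} and for quantized approximations~\cite{Saldi}. Closest to our question, Delimpaltadakis and Gleizer~\cite{DG} use rate-distortion theory to bound abstraction size from below in terms of trajectory entropy, for deterministic systems without inputs.

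Two other lines of work are relevant. Rust~\cite{Rust} replaces the grid by random points, and later work extends this idea~\cite{Dufour,Belomestny}. These results assume Lipschitz data and concern one objective that is fixed before sampling. The restrictiveness of Rust's assumptions in high dimension is discussed in~\cite{Bray}. Separately, Braverman, Schneider and Rojas~\cite{BSR} propose the information carried from one step to the next as the memory of a noisy system. Sharan et al.~\cite{Sharan} show that a process with past-future information $I$ can be predicted with average KL error $\epsilon$ from a window of $I/\epsilon$ symbols.

These works do not determine the size of one finite model that serves all specifications of a controlled stochastic system. The purpose of this paper is to find its exact worst-case exponent. Suppose that the numbers of actions and labels are fixed and at least two, and that all densities relative to uniform are at most $e^{D}$. For $K\ge3D$, $\varepsilon\le D^{-4}$ and $\log(K/\varepsilon)=o(D)$, we prove that the worst-case size is
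\[
e^{(2+o(1))D}\quad\text{under state feedback},\qquad\qquad e^{(1+o(1))D}\quad\text{under output feedback}.
\]
The state-feedback lower bound covers every finite Markov decision process (MDP), whether or not it comes from a partition, and whatever its action set. It therefore covers interval MDPs as well. For additive noise on a high-dimensional torus, with i.i.d.\ coordinates of bounded non-uniform density, the same law holds over all drifts with $D$ equal to the entropy metric of~\cite{source} per step.

The factor two has a simple cause. A state can hold $D$ nats inherited from the past together with $D$ nats of fresh noise. Only $D$ nats survive the next transition, but a controller that sees the state can use both parts to choose what survives. Our lower bound shows that no abstraction avoids storing both, even by moving or splitting this decision. For output feedback, we show that a long product of substochastic matrices with densities at most $e^{D}$ is close to a matrix of nonnegative rank $e^{D+o(D)}$. This step combines conditionally independent copies, as used by Zhang and Yeung~\cite{ZY}, with Wyner's soft covering~\cite{Wyner,Cuff}. An information bound on a single transition would not give it directly, because simulating a channel without shared randomness can cost far more than its mutual information~\cite{Harsha}. The state-feedback upper bound uses Rust's construction. What we add is a guarantee that needs no continuity and holds for all objectives at once, in the spirit of cut-norm sampling~\cite{Alon}.

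Section~\ref{sec:prelim} introduces the systems and the two notions of abstraction. Section~\ref{sec:size} contains the size bounds. Section~\ref{sec:control} treats entropy-regularized synthesis, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Markov decision processes, entropy and abstractions}\label{sec:prelim}

Logarithms are natural and $0\log0=0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Total variation distance is half the $L^1$ distance. The nonnegative rank $\operatorname{rank}_+G$ is the least number of nonnegative rank-one matrices that sum to $G$. Throughout, $K\ge1$ and $0<\varepsilon\le1/2$.

\subsection{Markov decision processes}

Let $\X$ be a standard Borel space with a reference probability measure $U$. We call $U$ uniform, as it is when $\X$ is a hyperrectangle, but any choice is allowed. A system $\mathcal D$ consists of a set $\mathcal U$ of $m$ actions, an initial density $q_0$, jointly measurable transition densities $q^u(x,x')$, and a measurable labeling $\ell:\X\to\Sigma$ with $2\le|\Sigma|<\infty$. All densities are taken with respect to $U$. The label $y_k=\ell(x_k)$ records, for instance, whether $x_k$ is safe or lies in a target.

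A \emph{state-feedback policy} selects $u_k$ as a measurable function of $x_0,\dots,x_k$. An \emph{output-feedback policy} uses only $y_0,\dots,y_k$. A \emph{specification} is a function $\varphi:\Sigma^{K+1}\to[0,1]$, and its \emph{value} is the supremum of $\E^\mu\varphi(y_0,\dots,y_K)$ over state-feedback policies $\mu$. This includes every linear temporal property of the first $K+1$ labels. Replacing $\varphi$ by $1-\varphi$ covers minimization. An \emph{extended specification} may also depend on $u_0,\dots,u_{K-1}$.

\subsection{Predictability}

Let $T^\mu$ be the distribution of $(x_0,\dots,x_K)$ under $\mu$. As in~\cite{source}, we write $\KL(T^\mu\|U)$ for its divergence from the product of $K+1$ copies of $U$. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(T^\mu\|U)=\KL(q_0\|U)+\E^\mu\sum_{k=0}^{K-1}\kl(x_k,u_k),\qquad \kl(x,u):=\KL(q^u(x,\cdot)\|U).
\end{equation}
We first bound the log-densities that are averaged in~\eqref{eq:chain}. Section~\ref{sec:exact} returns to the averages themselves.

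\begin{assumption}\label{as}
There is a $D\ge1$ such that $q_0\le e^{D}$ and $q^u\le e^{D}$ for all $u\in\mathcal U$.
\end{assumption}

Under this assumption, $0\le\kl(x,u)\le D$. The continuous densities on compact sets considered in~\cite{source} always satisfy it for some $D$.

\subsection{Abstractions}

The \emph{size} of a finite MDP with labels in $\Sigma$ is its number of state-action pairs.

\begin{definition}
A finite MDP, with any action set, is a \emph{state-feedback $\varepsilon$-abstraction} of $\mathcal D$ if the values of every specification in the two systems differ by at most $\varepsilon$. A finite MDP with action set $\mathcal U$ is an \emph{output-feedback $\varepsilon$-abstraction} if, under every output-feedback policy, the two distributions of $(y_0,\dots,y_K)$ are within $\varepsilon$ in total variation. The smallest sizes of such abstractions are denoted by $\Nsf$ and $\Nof$.
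\end{definition}

\begin{remark}
Suppose that the pessimistic and optimistic optimal values of an interval MDP are both within $\varepsilon$ of the true value, for every specification. Fixing any admissible transition kernel gives an ordinary MDP whose values lie between the two. The interval MDP thus has size at least $\Nsf$. The same holds for any other kind of ambiguity set.
\end{remark}

\section{Formally Bounding Abstraction Size}\label{sec:size}

We give upper bounds for all systems that satisfy Assumption~\ref{as}, construct systems that nearly attain them, and then read off the exponents.

\subsection{Upper bounds}

\begin{theorem}[State-Feedback Upper Bound]\label{thm:sf}
Under Assumption~\ref{as},
\[
\Nsf\le C\,m\,e^{2D}\,(K/\varepsilon)^{2}\,\big(m^2|\Sigma|+D+\log(K/\varepsilon)\big).
\]
This size is achieved by an MDP with action set $\mathcal U$ that also preserves the values of all extended specifications within $\varepsilon$.
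\end{theorem}

\textit{Proof:} Apply Thm.~\ref{thm:control} below with $\alpha=\beta=0$, $\delta=1/2$ and $\eta=\varepsilon/(6(K+1))$. \qed

Halving the exponent under output feedback rests on the following lemma. It says that, up to a small error, a fixed fraction of every row of a long matrix product can be captured by a single matrix of small nonnegative rank. No mixing assumption is made.

\begin{lemma}[Nonnegative Rank of Long Products]\label{lem:product}
Let $D\ge1$, $0<\delta\le1/2$, and $L=s^2+1$ for an integer $s\ge1$. Let $G=G_1\cdots G_L$ be a product of substochastic $N\times N$ matrices whose entries are at most $e^D/N$. There are nonnegative matrices $G'\le G$ and $\tilde G$ such that, for every row $a$,
\begin{equation}\label{eq:rows}
\|(G-G')(a,\cdot)\|_1\le\tfrac34\|G(a,\cdot)\|_1+\delta,\qquad \|(G'-\tilde G)(a,\cdot)\|_1\le\delta,
\end{equation}
and $\operatorname{rank}_+\tilde G\le\delta^{-C}e^{D+24D/s}\log(2N)$.
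\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:product}. \qed

\begin{theorem}[Output-Feedback Upper Bound]\label{thm:of}
Under Assumption~\ref{as}, with $\Lambda:=\log(m|\Sigma|)\log(K/\varepsilon)$,
\[
\log\Nof\le D+C\big(D^{2/3}\Lambda^{1/3}+\Lambda\big).
\]
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:of}. \qed

\subsection{Lower bounds}

The hard systems have additive noise. Let $\X$ be $\mathbb R^d$, or the torus $[0,1)^d$ with addition modulo one, and consider
\begin{equation}\label{eq:additive}
x_0=\bar x+w_0,\qquad x_{k+1}=f(x_k,u_k)+w_{k+1},
\end{equation}
where $f$ is measurable and the $w_k$ are i.i.d.\ with a Lebesgue density. A \emph{$(J,\delta)$-code} for the noise consists of $J$ codewords $z$ and pairwise disjoint measurable regions $\X_z$ with $\Prob(z+w_0\in\X_z)\ge1-\delta$.

\begin{theorem}[Abstraction Size Lower Bounds]\label{thm:lower}
Let $n\ge1$, $m\ge2$ and $K\ge2n+1$. Suppose that the noise has a $(J,\delta)$-code with $J\ge(3n+3)2^n$, and that $\varepsilon':=\varepsilon+(2n+2)\delta\le1$. There are two systems~\eqref{eq:additive}, which use two labels and in which $\bar x$ and all values of $f$ are codewords, with the following properties.
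\begin{enumerate}
\item[(i)] The first system has $\Nsf\ge c\,n^{-6}4^n$, provided that $\varepsilon'\le c\,n^{-3}$.
\item[(ii)] Every MDP with action set $\mathcal U$ that preserves the values of all extended specifications of the first system within $\varepsilon$ has at least $(1-17\varepsilon')4^n$ states.
\item[(iii)] The second system has $\Nof\ge(1-\varepsilon')^2\,2^n$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:lower}. \qed

The first system displays a random $n$-bit word $a$, draws a second word $e$ from the noise, and lets the controller decide whether to display $e$ or $e+a$. Part (ii) gives the exponent two at constant error for abstractions that keep the actions. Part (i) needs a polynomially small error, but it places no restriction on how the abstraction represents decisions.

\subsection{Exact exponents}\label{sec:exact}

\begin{theorem}[Worst-Case Exponents]\label{thm:main}
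Fix $m\ge2$ and $\Sigma$. Let $D\to\infty$, with $K\ge3D$, $\varepsilon\le D^{-4}$ and $\log(K/\varepsilon)=o(D)$. Taking suprema over all systems that satisfy Assumption~\ref{as},
\[
\sup\log\Nsf=(2+o(1))D,\qquad\sup\log\Nof=(1+o(1))D.
\]
\end{theorem}

\textit{Proof:} The upper bounds follow from Thms.~\ref{thm:sf} and~\ref{thm:of}, since $\Lambda=o(D)$. For the lower bounds, let $J=\lfloor e^D\rfloor$ and take noise uniform on an arc of length $1/J$ of the circle. Assumption~\ref{as} holds, and $J$ disjoint arcs form a $(J,0)$-code. The largest $n$ with $(3n+3)2^n\le J$ satisfies $n\log2=D-O(\log D)$ and $2n+1\le3D$. For large $D$ also $\varepsilon\le cn^{-3}$, so Thm.~\ref{thm:lower} applies. \qed

To pass from a bound on the densities to the KL divergence itself, we remove their peaks.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $R>1$, and replace each initial or transition density $q$ of a system by $\min\{q,e^R\}+\int(q-e^R)_+\,\mathrm dU$. The new system satisfies Assumption~\ref{as} with $D=R+1$. Under any policy $\mu$, the total variation distance between the two trajectory distributions is at most
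\[
\sum_{k=0}^K\Prob^\mu(\imath_k>R)\le\frac{\KL(T^\mu\|U)}{R-1},
\]
where $\imath_0=\log q_0(x_0)$ and $\imath_k=\log q^{u_{k-1}}(x_{k-1},x_k)$ refer to the original system.
\end{lemma}

\textit{Proof:} The new density is at most $e^R+1$, and its total variation distance from $q$ is at most $\int_{\{q>e^R\}}q\,\mathrm dU$. Coupling the systems step by step gives the first bound. The function $q\log q-q+1$ is nonnegative, and it is at least $(R-1)q$ where $q>e^R$. Integrating it and using~\eqref{eq:chain} gives the second. \qed

In particular, a bound on $\sup_\mu\KL(T^\mu\|U)$ limits $\Nsf$ and $\Nof$ without any further regularity. When the log-densities concentrate, the relation becomes exact.

\begin{theorem}[KL Divergence to Uniform as the Exponent]\label{thm:noise}
Consider~\eqref{eq:additive} on $[0,1)^d$, where the noise has i.i.d.\ coordinates with a fixed bounded density $\rho$, and $\kappa:=\int_0^1\rho\log\rho>0$. Fix $m\ge2$ and $\Sigma$. Let $d\to\infty$, with $K\ge3\kappa d$, $\varepsilon\le d^{-4}$ and $\log(K/\varepsilon)=o(d)$. Taking suprema over $f$, $\bar x$ and $\ell$,
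\[
\sup\log\Nsf=(2+o(1))\frac{\KL(T^\mu\|U)}{K+1},\qquad\sup\log\Nof=(1+o(1))\frac{\KL(T^\mu\|U)}{K+1},
\]
where $\KL(T^\mu\|U)/(K+1)=\kappa d$ for every drift and every policy.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:noise}. \qed

\section{Entropy-Regularized Control on Sampled Abstractions}\label{sec:control}

The abstraction behind Thm.~\ref{thm:sf} is explicit. It also preserves entropy-regularized objectives, and its optimal policies carry over to the original system.

\subsection{Objective and construction}

Fix a measurable $g:\X\times\mathcal U\to[0,1]$. For an extended specification $\varphi$ and weights $\alpha,\beta\in\mathbb R$, let
\[
J^\mu:=\E^\mu\Big[\varphi+\alpha\sum_{k=0}^{K-1}g(x_k,u_k)\Big]+\beta\KL(T^\mu\|U),\qquad J^*:=\sup_\mu J^\mu,
\]
where $\mu$ ranges over state-feedback policies. With $\varphi=0$ and $\alpha<0$ this is, up to sign, the objective of~\cite{source}. A negative $\beta$ penalizes predictability and a positive $\beta$ rewards it.

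Draw $\xi_1,\dots,\xi_N$ independently from $U$. Following~\cite{Rust}, define for every $x\in\X$
\[
\pi_j=\frac{q_0(\xi_j)}{\sum_iq_0(\xi_i)},\qquad P^u(x,j)=\frac{q^u(x,\xi_j)}{\sum_iq^u(x,\xi_i)},
\]
using $1/N$ if a denominator vanishes. State $i$ of the \emph{sampled abstraction} has initial probability $\pi_i$, label $\ell(\xi_i)$, stage term $g(\xi_i,u)$ and transition probabilities $P^u(\xi_i,\cdot)$. Let $\hat J^*$ be its optimal value for the same objective, with the KL divergence taken to the uniform distribution on its $N^{K+1}$ trajectories.

Write $\tau=(y_0,u_0,\dots,y_{k-1},u_{k-1})$ for the past at time $k$. The value $\hat J^*$ is computed from $\hat V_K(\tau,x)=\varphi(\tau,\ell(x))$ and
\begin{equation}\label{eq:dp}
\hat Q_k(\tau,x,u)=\alpha g(x,u)+\sum_{j}P^u(x,j)\Big[\beta\log\big(NP^u(x,j)\big)+\hat V_{k+1}\big((\tau,\ell(x),u),\xi_j\big)\Big],\qquad\hat V_k=\max_u\hat Q_k,
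\end{equation}
as $\hat J^*=\sum_j\pi_j[\beta\log(N\pi_j)+\hat V_0(\xi_j)]$. If $\varphi$ is given by an automaton, its state can replace $\tau$. The recursion needs $\hat V_{k+1}$ only at the sample points, but it defines $\hat Q_k$ on all of $\X$. Let $\hat\mu$ be the policy for $\mathcal D$ that selects the first action maximizing $\hat Q_k(\tau,x_k,\cdot)$.

\subsection{Performance guarantee}

\begin{theorem}[One Sample for All Objectives]\label{thm:control}
Let Assumption~\ref{as} hold, let $\eta,\delta\in(0,1/2]$, and let
\[
N\ge C\,e^{2D}\eta^{-2}\big(m^2|\Sigma|+D+\log(1/(\eta\delta))\big).
\]
With probability at least $1-\delta$, all transition probabilities of the sampled abstraction are at most $2e^D/N$, and
\[
|\hat J^*-J^*|\le6(K+1)\eta B,\qquad J^{\hat\mu}\ge J^*-14K^2\eta B
\]
hold simultaneously for all $K$, $\varphi$, $\alpha$ and $\beta$. Here $B:=1+(K+1)(|\alpha|+(D+1)|\beta|)$ bounds the magnitude of the objective.
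\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:control}. \qed

The specification and the weights may thus be chosen after the abstraction has been inspected. By Thm.~\ref{thm:lower}, no construction with this guarantee can replace $e^{2D}$ by $e^{(2-\gamma)D}$ for a fixed $\gamma>0$.

\section{Examples}\label{sec:examples}

\subsection{Gaussian noise and bounded drift}

Consider~\eqref{eq:additive} on $\mathbb R^d$ with noise $\mathcal N(0,\sigma^2I)$, subject to $\|\bar x\|_2^2\le Pd$ and $\|f\|_2^2\le Pd$, for fixed $P,\sigma>0$. Take $U=\mathcal N(0,(P+\sigma^2)I)$ and $\kappa=\frac12\log(1+P/\sigma^2)$. The log-density of a step to $z+w$, where $z$ is the drift, equals
\[
\kappa d+\frac{\|z+w\|_2^2}{2(P+\sigma^2)}-\frac{\|w\|_2^2}{2\sigma^2}.
\]
For each $\gamma>0$, this exceeds $(\kappa+\gamma)d$ with exponentially small probability, uniformly over $\|z\|_2^2\le Pd$. For every rate $R<\kappa$, there are also codes with $\lfloor e^{Rd}\rfloor$ codewords in this ball and exponentially small maximal error~\cite{Shannon}. These are the only two properties used in the proof of Thm.~\ref{thm:noise}. Under its conditions on $m$, $\Sigma$, $K$ and $\varepsilon$, we obtain
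\[
\sup\Nsf=(1+P/\sigma^2)^{d+o(d)},\qquad\sup\Nof=(1+P/\sigma^2)^{d/2+o(d)}.
\]

\subsection{Lipschitz densities}

Fix a system on $[0,1]^d$ that satisfies the assumptions of~\cite{source} with gradient bound $L_{\nabla q}>0$. On a uniform grid of width $\bar\delta$, the local correction in~\cite[Thm.~3]{source} is at least $\log(1+\frac12dL_{\nabla q}\bar\delta e^{-D})$ per step, because no cell has probability above $e^D\bar\delta^d$. Keeping the total correction below $\varepsilon$ therefore takes $\Omega((K/\varepsilon)^d)$ cells. For fixed weights and confidence, Thm.~\ref{thm:control} determines $J^*$ within $\varepsilon$ from $O(K^4\varepsilon^{-2}\log(K/\varepsilon))$ states, in every dimension. The implied constants depend on the system. Grids remain attractive in low dimension, and their guarantee is deterministic.

\section{Conclusions and Discussion}\label{sec:conc}

The KL divergence to uniform is a control objective, and it is also a measure of how hard a system can be to abstract. In the regimes of Thms.~\ref{thm:main} and~\ref{thm:noise}, each nat of predictability per step costs, in the worst case, one nat of abstract state under output feedback and two under state feedback. Since $D$ typically grows linearly with the dimension, the results determine the rate of the curse of dimensionality and do not remove it. Individual systems may have much smaller abstractions, and the drifts in our lower bounds are discontinuous.

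Three questions remain open. Thm.~\ref{thm:of} is an existence result, and we give no efficient construction. We do not know whether its term $D^{2/3}\Lambda^{1/3}$ has the right order. Finally, we have proved the exponent two at constant error only for abstractions that keep the action set and preserve extended specifications.

\appendix
\part*{Appendix}

Notation introduced in an appendix is local to it. We use four standard facts~\cite{BLM}. Let $\sigma_i$ be independent uniform signs, and put $\mathcal R(A)=\E\sup_{a\in A}\sum_i\sigma_ia_i$ for bounded $A\subset\mathbb R^N$.
\begin{itemize}
\item \emph{Symmetrization.} For i.i.d.\ $\xi_i$ and a countable, uniformly bounded class of functions $F$, each of the two quantities $\E\sup_F\pm\sum_i(F(\xi_i)-\E F(\xi_i))$ is at most $2\E\mathcal R(\{(F(\xi_i))_i\})$.
\item \emph{Contraction.} Applying a $1$-Lipschitz function to each coordinate does not increase $\mathcal R$.
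\item \emph{Bounded differences.} A function of $N$ independent variables that changes by at most $b$ when one variable changes exceeds its mean by more than $t$ with probability at most $e^{-2t^2/(Nb^2)}$.
\item \emph{Convex concentration.} A convex function of the signs $\sigma_i$ that is $b$-Lipschitz in the Euclidean norm exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8b^2)}$.
\end{itemize}

\section{Nonnegative rank of long products (Lemma~\ref{lem:product})}\label{apx:product}

Let $h_k(x)$ be the sum of row $x$ of $G_{k+1}\cdots G_L$, with $h_L=1$. On rows with $h_0(a)\le\delta$, we satisfy~\eqref{eq:rows} by setting $G'$ and $\tilde G$ to zero. Let $\mathcal A$ be any nonempty set of the other rows. We will satisfy~\eqref{eq:rows} on at least one sixth of $\mathcal A$, using nonnegative rank at most $\delta^{-C}e^{D+24D/s}$. Setting rows to zero does not increase nonnegative rank. Repeating the construction on the rows that remain, at most $C\log(2N)$ times, and adding the results then proves the lemma.

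\subsection{A step at which little is forgotten}

Define a Markov chain $X_0,\dots,X_L$, with $X_0$ uniform on $\mathcal A$ and transition probabilities
\[
\Prob(X_{k+1}=x'\mid X_k=x)=\frac{G_{k+1}(x,x')h_{k+1}(x')}{h_k(x)}\le\frac{e^D}{Nh_k(x)}.
\]
Then $G(a,b)=h_0(a)\Prob(X_L=b\mid X_0=a)$. Since $\Prob(X_k=x\mid X_0=a)=(G_1\cdots G_k)(a,x)h_k(x)/h_0(a)$, we have $\E[1/h_k(X_k)]\le1/\delta$. Mutual information is at most the expected divergence of the transition from uniform, so Jensen's inequality gives
\[
I(X_k;X_{k+1})\le D+\E\log(1/h_k(X_k))\le\bar D:=D+\log(1/\delta).
\]
The differences $I(X_0;X_t)-I(X_0;X_{t+1})$, for $1\le t\le s^2$, sum to at most $\bar D$. Choose $t$ with the smallest difference, and write $A=X_0$, $X=X_t$ and $X'=X_{t+1}$. With $H$ denoting Shannon entropy,
\begin{equation}\label{eq:forget}
H(A\mid X')-H(A\mid X)\le\bar D/s^2.
\end{equation}

Given the chain, draw $Z=(A_1,\dots,A_s)$ i.i.d.\ from the conditional distribution of $A$ given $X$. Conditionally on $X$, the variables $A,A_1,\dots,A_s$ are then i.i.d.\ and independent of $X'$. Subadditivity of entropy and~\eqref{eq:forget} give
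\begin{equation}\label{eq:i2}
H(Z\mid X')-H(Z\mid X)\le\bar D/s.
\end{equation}
The same argument for $(A,Z)$, together with $I(A,Z;X')\le I(X;X')\le\bar D$, gives
\[
H(A,Z)-(s+1)H(A\mid X)\le\bar D+(s+1)\bar D/s^2.
\]
By exchangeability and the chain rule, $H(A,Z)\ge(s+1)H(A\mid Z)$. Hence
\begin{equation}\label{eq:i1}
H(A\mid Z)-H(A\mid X)\le2\bar D/s.
\end{equation}

Write $p$ for marginal and conditional probabilities of these variables, and set
\[
\imath_1=\log\frac{p(A\mid X)}{p(A\mid Z)},\qquad\imath_2=\log\frac{p(Z\mid X)}{p(Z\mid X')},\qquad\theta=1+12\bar D/s.
\]
The means of $\imath_1$ and $\imath_2$ are the left-hand sides of~\eqref{eq:i1} and~\eqref{eq:i2}, and $\E e^{-\imath_j}\le1$. The function $r+e^{-r}-1$ is nonnegative, and it exceeds $\theta-1$ for $r>\theta$. Thus $\Prob(\imath_j>\theta)\le\E\imath_j/(\theta-1)$, and these two probabilities sum to at most $1/4$. By Markov's inequality, $\Prob(h_t(X)<\delta/4)\le1/4$. The event
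\[
\mathcal E=\{\imath_1\le\theta,\ \imath_2\le\theta,\ h_t(X)\ge\delta/4\}
\]
therefore has probability at least $1/2$.

\subsection{Sampling rank-one terms}

Given $W=(X,Z)$, the event $\mathcal E$ is the intersection of a condition on $A$ and a condition on $X'$. This is the purpose of the copies $Z$. It follows that
\[
R(a,x'):=\Prob(A=a,\,X'=x',\,\mathcal E)=\E[\psi_W(a)\nu_W(x')],
\]
where
\begin{align*}
\psi_{x,z}(a)&=p(a\mid x)\,\mathbf 1\{p(a\mid x)\le e^\theta p(a\mid z)\},\\
\nu_{x,z}(x')&=p(x'\mid x)\,\mathbf 1\{p(z\mid x)\le e^\theta p(z\mid x'),\ h_t(x)\ge\delta/4\}.
\end{align*}
Let $\omega(a,x')=p(a\mid x')/N$, whose total mass is at most one. In the next display, all sums are over tuples of positive probability. We bound one factor $p(a\mid x)$ by $e^\theta p(a\mid z)$, the factor $p(z\mid x)$ by $e^\theta p(z\mid x')$, and one factor $p(x'\mid x)$ by $4e^{\bar D}/N$:
\begin{align*}
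\sum_{a,x'}\frac{\E[\psi_W(a)^2\nu_W(x')^2]}{\omega(a,x')}
&\le4e^{\bar D+2\theta}\sum_{a,x,z,x'}\frac{p(x)\,p(a\mid x)\,p(x'\mid x)}{p(a\mid x')}\,p(z\mid x')\,p(a\mid z)\\
&\le4e^{\bar D+2\theta}\sum_{a,z,x'}p(x')\,p(z\mid x')\,p(a\mid z)\le4e^{\bar D+2\theta}=:\Gamma.
\end{align*}
Let $\tilde R$ be the average of $J=\lceil36\Gamma/\delta^2\rceil$ independent copies of $\psi_W(a)\nu_W(x')$. By the Cauchy--Schwarz inequality with weights $\omega$, we have $\E\|\tilde R-R\|_1\le\sqrt{\Gamma/J}\le\delta/6$, in the entrywise norm. Fix a realization within this bound. It satisfies $\operatorname{rank}_+\tilde R\le J\le\delta^{-C}e^{D+24D/s}$.

Multiply $R$ and $\tilde R$ on the right by the transition matrix from $X'$ to $X_L$, and scale row $a$ by $|\mathcal A|h_0(a)$. Call the results $G'$ and $\tilde G$. Since $X_L$ is independent of $(A,X,Z)$ given $X'$,
\[
G'(a,b)=h_0(a)\Prob(X_L=b,\,\mathcal E\mid A=a)\le G(a,b).
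\]
The average of $\Prob(\mathcal E\mid A=a)$ over $\mathcal A$ is at least $1/2$, so this probability is at least $1/4$ on at least one third of the rows. These rows satisfy the first inequality in~\eqref{eq:rows}. The average of $\|(G'-\tilde G)(a,\cdot)\|_1$ is at most $\delta/6$, so at most one sixth of the rows violate the second. At least one sixth satisfy both. \qed

\section{Output-feedback upper bound (Thm.~\ref{thm:of})}\label{apx:of}

\subsection{Reduction to matrices}

Apply Thm.~\ref{thm:control}, whose proof is independent of this appendix, with $\alpha=\beta=0$, $\delta=1/2$ and $\eta=\varepsilon/(12(K+1))$. For an output-feedback policy $\mu$ and a set $E$ of label sequences, consider the extended specification that pays one when all actions agree with $\mu$ and the labels lie in $E$. Its value in either system is $\Prob^\mu(E)$. The sampled abstraction is thus an output-feedback $\varepsilon/2$-abstraction. It has $N$ states, with $\log N\le C(D+\Lambda)$, and transition probabilities $P^u(i,j)\le2e^D/N$. It remains to abstract this finite system with error $\varepsilon/2$.

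For a letter $(u,y)\in\mathcal U\times\Sigma$, let $G_{(u,y)}(i,j)=P^u(i,j)\mathbf 1\{\ell(\xi_j)=y\}$. For a word $v$ of such letters, let $G_v$ be the corresponding product. A rule $\mu$ chooses each action from the preceding letters, and we write $v\sim\mu$ if $v$ obeys it. For a family $F=(F_v)$ of matrices indexed by the words of one length, define
\[
\|F\|=\max_{a}\max_\mu\sum_{v\sim\mu}\|F_v(a,\cdot)\|_1.
\]
Multiply families by $(FF')_{vv'}=F_vF'_{v'}$. Summing over $v'$ first shows that $\|FF'\|\le\|F\|\|F'\|$. From now on $G$ is the family $(G_v)$ for words of length $L=s^2+1$, where $s$ is chosen at the end. It has $\|G\|=1$.

Let $\varepsilon_1=\varepsilon/(20K)$. Apply Lemma~\ref{lem:product} to every $G_v$, with $D+\log2$ in place of $D$ and with $\delta=\varepsilon_1|\Sigma|^{-L}$. Let $J$ be the resulting rank bound. Each rule admits $|\Sigma|^L$ words, so with $G''=G-G'$ we get
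\[
\|G''\|\le\tfrac34+\varepsilon_1\le\tfrac45,\qquad\|G'-\tilde G\|\le\varepsilon_1.
\]
Let $r=\lceil5\log(4K/\varepsilon)\rceil$, and call a word of length $rL$ a \emph{block}. Compare
\[
G^r=\sum_{j=1}^r(G'')^{j-1}G'G^{r-j}+(G'')^r\qquad\text{with}\qquad S:=\sum_{j=1}^r(G'')^{j-1}\tilde G\,G^{r-j}.
\]
Every $S_v$ has nonnegative rank at most $rJ$, and $\|G^r-S\|\le5\varepsilon_1+(4/5)^r\le\varepsilon/(2K)$.

Rescale each row of $S_v$ to have the same sum as that row of $G_v$, replacing zero rows by multiples of the uniform vector. This at most doubles the error of each row and adds at most one to the rank. We keep the name $S$. Now $\|S\|=1$ and $\|G^r-S\|\le\varepsilon/K$. For $b=\lceil K/(rL)\rceil\le K$, telescoping gives
\begin{equation}\label{eq:blocks}
\|G^{rb}-S^b\|\le\varepsilon.
\end{equation}

\subsection{Realization as a finite MDP}

For each block $v$, write $S_v=\sum_j\psi_{v,j}\nu_{v,j}$, with at most $rJ+1$ nonnegative columns $\psi_{v,j}$ and probability row vectors $\nu_{v,j}$. Then $\sum_j\psi_{v,j}=G_v\mathbf 1$. An \emph{anchor} $\omega$ is either a pair $(v,j)$ or an initial label $y_0$ of positive probability. In the second case, $\nu_\omega$ is $\pi$ conditioned on that label.

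An abstract state is a pair $(\omega,v')$, where $v'$ is a word shorter than a block. Its label is the last label in $v'$, or the last label in $\omega$ if $v'$ is empty. The MDP starts at the anchor $y_0$, drawn with its probability under $\pi$, and with the empty word. Under action $u$, it appends the letter $(u,y)$ with probability
\[
\nu_\omega G_{v'(u,y)}\mathbf 1\,/\,\nu_\omega G_{v'}\mathbf 1.
\]
If this completes a block $v$, it moves in the same step to the anchor $(v,j)$ and the empty word, choosing $j$ with probability $\nu_\omega\psi_{v,j}/\nu_\omega G_v\mathbf 1$. Zero denominators are never encountered, and the corresponding transitions can be set arbitrarily.

Under a policy that $v$ obeys, the probability of passing from $\omega$ to $(v,j)$ is thus $\nu_\omega\psi_{v,j}$. Given $y_0$, blocks $v_1,\dots,v_b$ that obey the policy have probability $\nu_{y_0}S_{v_1}\cdots S_{v_b}\mathbf 1$. By~\eqref{eq:blocks}, the label distributions are within $\varepsilon/2$ in total variation.

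The size is at most $m(rJ+2)(m|\Sigma|)^{2rL}$. Its logarithm is at most
\[
D+C\big(D/s+s^2\Lambda+\log(D+\Lambda)\big).
\]
Taking $s=\lceil(D/\Lambda)^{1/3}\rceil$, and using $\Lambda\ge(\log2)^2$ to absorb the last term, proves the theorem. \qed

\section{Abstraction size lower bounds (Thm.~\ref{thm:lower})}\label{apx:lower}

\subsection{The two systems}

Words in $\{0,1\}^n$ are added modulo two. Since the noise is atomless, there is a measurable $\chi:\X\to\{0,1\}^n$ such that $\chi(w_0)$ is uniform. Name two actions and two labels $0$ and $1$. Other actions act as $0$, and other labels emitted by an abstraction are read as $0$. Select distinct codewords
\[
z_*,\qquad z_{k,a}\ \ (1\le k\le n),\qquad z_{k,u,b}\ \ (n<k\le2n+1),
\]
for $a,b\in\{0,1\}^n$ and $u\in\{0,1\}$. There are at most $(3n+3)2^n$ of them. Put $\bar x=z_*$. For $x\in\X_z$, write $e=\chi(x-z)$ and define $f(x,u)$ according to $z$ by
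\[
z_*\mapsto z_{1,e},\qquad z_{k,a}\mapsto z_{k+1,a}\ \ (k<n),\qquad z_{n,a}\mapsto z_{n+1,u,e+ua},\qquad z_{k,u',b}\mapsto z_{k+1,u',b}\ \ (k\le2n).
\]
The label is bit $k$ of $a$ on the region of $z_{k,a}$, and bit $k-n$ of $(u,b)$ on the region of $z_{k,u,b}$. Wherever they are not yet defined, set $f=z_*$ and $\ell=0$. This is the first system. The second differs only in that $z_{n,a}\mapsto z_{n+1,0,a}$ for every action.

The words $a=\chi(w_0)$ and $e=\chi(w_n)$ are independent and uniform. Under any policy, except with probability $(2n+2)\delta$, each of $x_0,\dots,x_{2n+1}$ lies in the region of the intended codeword. In the first system we then have
\[
(y_1,\dots,y_{2n+1})=(a,u_n,e+u_na),
\]
and the controller can read $a$ and $e$ from $x_n$. Hence, for any function $\psi$ of these labels with values in $[-1,1]$, the optimal value $\hat v(\psi)$ in a state-feedback $\varepsilon$-abstraction satisfies
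\begin{equation}\label{eq:ideal}
\Big|\hat v(\psi)-4^{-n}\sum_{a,e}\max_{u\in\{0,1\}}\psi(a,u,e+ua)\Big|\le2\varepsilon'.
\end{equation}
For values in $[0,1]$, the bound is $\varepsilon'$.

\subsection{Arbitrary action sets: part (i)}

Consider an abstraction with $N$ states. We may assume that it has at most $4^n$ actions, since otherwise its size is large enough. Define $\pr(a,u,b)=(a,b+ua)$. This map is two-to-one, and it identifies $(a,u,b)$ with its \emph{twin} $(a,1-u,b+a)$. We show that the abstract controller can move appreciable probability onto a single word, that it must take this probability from the twin, and that a state allowing this nearly determines $(a,e)$.

\textit{Step 1: the controller can favor a single word.} For a state $s$ at time $t\le2n+1$, let $\mathcal Z_{t,s}$ be the finite set of distributions of $(y_{t+1},\dots,y_{2n+1})$ that policies can produce from $s$. Let $d_{t,s}$ be its Euclidean diameter. Let $\psi$ assign independent uniform signs to these suffixes, and put
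\[
V_t(s)=\E_\psi\max_{\nu\in\mathcal Z_{t,s}}\langle\nu,\psi\rangle,
\]
so that $V_{2n+1}=0$. Fix $\nu_0\in\mathcal Z_{t,s}$. For an abstract action $\hat u$, let $F_{\hat u}(\psi)$ be the maximum of $\langle\nu-\nu_0,\psi\rangle$ over the policies that begin with $\hat u$. This function is convex and $d_{t,s}$-Lipschitz. By dynamic programming, its mean is $\sum_{s'}P^{\hat u}(s,s')V_{t+1}(s')$, where $P^{\hat u}$ is the abstract kernel. Convex concentration and a union bound over at most $4^n$ actions give
\[
V_t(s)=\E_\psi\max_{\hat u}F_{\hat u}\le\max_{\hat u}\sum_{s'}P^{\hat u}(s,s')V_{t+1}(s')+C\sqrt n\,d_{t,s}.
\]
Let $\mu^\circ$ choose a maximizing action on the right. This policy does not depend on $\psi$. Let $S_t$ be the state under $\mu^\circ$. The maximum of two independent signs has mean $1/2$, so~\eqref{eq:ideal} gives $\E V_0(S_0)\ge1/2-2\varepsilon'\ge1/4$. Summing the last display along the trajectory, we find a time $t\le2n$ with $\E d_{t,S_t}\ge cn^{-3/2}$.

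Fix this $t$, and write $S=S_t$ and $Y=(y_1,\dots,y_t)$. For each $s$, choose $\nu_s,\nu_s'\in\mathcal Z_{t,s}$ at distance $d_{t,s}$, and let $\Delta_s=\nu_s-\nu'_s$. After exchanging the two if necessary, there is a suffix $o_s$ with $\lambda_s:=\Delta_s(o_s)=\|\Delta_s\|_\infty$. As $\|\Delta_s\|_1\le2$, we have $d_{t,s}^2\le2\lambda_s$. By Jensen's inequality, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:atom}
\E\lambda_S\ge\gamma:=c_1n^{-3}.
\end{equation}

\textit{Step 2: the twin compensates.} Let $h$ assign independent uniform signs to the pairs $(a,e)$, and take $\psi=h\circ\pr$. By~\eqref{eq:ideal}, $\E_h\hat v(\psi)\le2\varepsilon'$. One available policy follows $\mu^\circ$ until time $t$, and then realizes the better of $\nu_S$ and $\nu'_S$. Each of the two has mean payoff zero over $h$, so
\[
\tfrac12\E\,|\langle\Delta_S,\psi(Y,\cdot)\rangle|\le2\varepsilon'.
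\]
If the twin of $(Y,o_S)$ has the form $(Y,o')$, put $\zeta=\Delta_S(o')$. Otherwise put $\zeta=0$. The sign $h(\pr(Y,o_S))$ has coefficient $\lambda_S+\zeta$ in the inner product. The expected absolute value of a linear combination of independent signs is at least the absolute value of any one coefficient. Hence
\begin{equation}\label{eq:twin}
\E|\lambda_S+\zeta|\le4\varepsilon'.
\end{equation}

\textit{Step 3: counting.} Let $\mathcal E=\{|\zeta|\ge\gamma/4\}$. Outside $\mathcal E$ we have $\lambda_S\le|\lambda_S+\zeta|+\gamma/4$. So~\eqref{eq:atom} and~\eqref{eq:twin} give $\E[\lambda_S\mathbf 1_{\mathcal E}]\ge3\gamma/4-4\varepsilon'$.

On $\mathcal E$, the twins share their first $t$ labels. Since twins differ at position $n+1$, this forces $t\le n$. The suffixes $o_S$ and $o'$ then end in $(u,b)$ and $(1-u,b+a)$, and therefore determine $\pr(Y,o_S)$ without reference to $Y$. For each $s$, at most $8/\gamma$ suffixes $o'$ satisfy $|\Delta_s(o')|\ge\gamma/4$. There is thus a fixed set $\mathcal G$ of at most $8N/\gamma$ pairs that contains $\pr(Y,o_S)$ on $\mathcal E$.

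Follow $\mu^\circ$ until time $t$, and then realize $\nu_S$. This produces the suffix $o_S$ with conditional probability at least $\lambda_S$. Applying~\eqref{eq:ideal} to the indicator of $\pr^{-1}(\mathcal G)$ gives
\[
3\gamma/4-4\varepsilon'\le|\mathcal G|4^{-n}+\varepsilon'.
\]
If $\varepsilon'\le\gamma/20$, it follows that $N\ge\gamma^24^n/16$. \qed

\subsection{Constant error: parts (ii) and (iii)}

In both parts, let $a$ and $b$ denote the label words at times $1,\dots,n$ and $n+2,\dots,2n+1$ of the abstraction, and let $S$ be its state at time $n$. Probabilities refer to the policy that always plays $0$. Let $\nu_{s,u}$ be the distribution of $b$ from state $s$ at time $n$, under action $u$ followed by zeros. Let $N$ be the number of states.

For (ii), we may assume $\varepsilon'\le1/17$. Given signs $h$ on $\{0,1\}^n$, let the extended specification pay one if $u_n\in\{0,1\}$, all other actions are $0$, and $h(b+u_na)=(-1)^{u_n}$. Its true value is at least $1-(2n+2)\delta$. With $H_u=\sum_{b}\nu_{S,u}(b)h(b+ua)$, its abstract value is
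\[
\E\max\Big\{\frac{1+H_0}2,\frac{1-H_1}2\Big\}=\frac12+\frac{\E(H_0-H_1)}4+\frac{\E|H_0+H_1|}4\ge1-\varepsilon'.
\]
Average over independent uniform signs $h$, and let $r(a,s)=\sum_e\nu_{s,0}(e)\nu_{s,1}(e+a)$. Then
\[
(2-4\varepsilon')^2\le\E(H_0+H_1)^2\le2+2\E r(a,S),\qquad\text{so}\qquad\E r(a,S)\ge1-8\varepsilon'.
\]
Since $\sum_ar(a,s)=1$, we have $\E[r(a,S)\mid S=s]\le\max_a\Prob(a\mid s)$. Also $r(a,s)\le\max_b\nu_{s,0}(b)$. Each of $a$ and $b$ can therefore be guessed from $S$ with error at most $8\varepsilon'$. So $(a,b)$ lies in a fixed set of at most $N$ pairs with probability at least $1-16\varepsilon'$. Consider the extended specification that requires this event and that all actions be $0$. Its true value is at most $N4^{-n}+(2n+2)\delta$, which gives $N\ge(1-17\varepsilon')4^n$.

For (iii), the abstract distribution $\hat p$ of $(a,b)$ is within $\varepsilon'$ of the uniform distribution on the diagonal, and $a$ and $b$ are independent given $S$. Using the Cauchy--Schwarz inequality twice,
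\[
1-\varepsilon'\le\sum_a\min\{\hat p(a,a),2^{-n}\}\le2^{-n/2}\sum_s\sqrt{\Prob(s)}\sum_a\sqrt{\Prob(a\mid s)\,\nu_{s,0}(a)}\le\sqrt{N2^{-n}}.
\]
Squaring proves the claim. \qed

\section{KL divergence to uniform as the exponent (Thm.~\ref{thm:noise})}\label{apx:noise}

The log-density of a step is $\imath(w)=\sum_{i=1}^d\log\rho(w^{(i)})$, whatever the drift. Its mean is $\kappa d$, which gives the stated value of $\KL(T^\mu\|U)$. The summands are i.i.d., and their moment generating function $\int_{\{\rho>0\}}\rho^{1+t}$ is finite for $t\ge-1$. Fix $0<\gamma<\kappa/2$. By Chernoff's bound, $\Prob(|\imath-\kappa d|>\gamma d)$ is exponentially small in $d$.

For the upper bounds, apply Lemma~\ref{lem:trunc} with $R=(\kappa+\gamma)d$. Since $\log(K/\varepsilon)=o(d)$, the truncation error is below $\varepsilon/2$ for large $d$. Then apply Thms.~\ref{thm:sf} and~\ref{thm:of} with $D=R+1$ and error $\varepsilon/2$.

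For the lower bounds, we build a code greedily, as in~\cite{Feinstein}. The set $\mathcal T=\{w:\imath(w)\ge(\kappa-\gamma)d\}$ has volume at most $e^{-(\kappa-\gamma)d}$. Let $J=\lfloor e^{(\kappa-2\gamma)d}\rfloor$. Suppose that fewer than $J$ regions have been chosen, each within a translate of $\mathcal T$. Their union has volume at most $e^{-\gamma d}$. Averaging over uniform $z$ shows that, for some $z$, the point $z+w_0$ falls in this union with probability at most $e^{-\gamma d}$. Take this $z$ as the next codeword, and let $\X_z$ be $z+\mathcal T$ with the earlier regions removed. We obtain a $(J,\delta)$-code with $\delta$ exponentially small in $d$.

The largest $n$ with $(3n+3)2^n\le J$ has $n\log2=(\kappa-2\gamma)d-O(\log d)$ and $2n+1\le3\kappa d$. For large $d$, also $\varepsilon+(2n+2)\delta\le cn^{-3}$. Apply Thm.~\ref{thm:lower}, and let $\gamma\to0$. \qed

\section{One sample for all objectives (Thm.~\ref{thm:control})}\label{apx:control}

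\subsection{A class that contains all value functions}

Put $M=e^D$. Let $\mathcal F$ be the class of functions
\[
x\mapsto\max_{u}\Big[a\,g(x,u)+b\,\frac{\kl(x,u)}{D+1}+\int q^u(x,x')f_{u,\ell(x)}(x')\,U(\mathrm dx')\Big],
\]
with $|a|,|b|\le1$ and measurable $f_{u,y}:\X\to[-1,1]$. Its members are bounded by $3$, and they include every $[-1,1]$-valued function of the label. As $L^1(U)$ is separable and $q^u\le M$, the class has a countable subset that is dense in the supremum norm. The suprema below are therefore measurable. For a density $q\le M$, define
\[
\err(q)=\sup_F\Big|\frac1N\sum_iq(\xi_i)F(\xi_i)-\int qF\,\mathrm dU\Big|,
\]
where $F$ ranges over $\mathcal F$ and the additional function $(\log q)/(D+1)$. In all cases $|qF|\le3M$.

Fix $q$, condition on the sample, and write $q_i=q(\xi_i)$ and $\|q\|=(\sum_iq_i^2)^{1/2}$. For each action $u$, the bound $\int q^u(x,\cdot)^2\,\mathrm dU\le M$ and the Cauchy--Schwarz inequality give
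\[
\E_\sigma\sup_f\sum_i\sigma_iq_i\int q^u(\xi_i,\cdot)f_{u,\ell(\xi_i)}\,\mathrm dU=\sum_{y\in\Sigma}\E_\sigma\int\Big|\sum_{i:\ell(\xi_i)=y}\sigma_iq_iq^u(\xi_i,\cdot)\Big|\mathrm dU\le\sqrt{|\Sigma|M}\,\|q\|.
\]
The terms with $a$ and $b$ contribute at most $\|q\|$ each. By contraction and the identity $\max\{r,r'\}=(r+r'+|r-r'|)/2$, the complexity $\mathcal R$ of a coordinatewise maximum of classes is at most the sum of their complexities. Since $q_i\ge0$, the vectors $(q_iF(\xi_i))_i$ with $F\in\mathcal F$ have $\mathcal R\le3m\sqrt{|\Sigma|M}\,\|q\|$.

Now $\E\|q\|\le\sqrt{NM}$. Symmetrizing for both signs, and adding $M/\sqrt N$ for the additional function, gives
\[
\E\err(q)\le13mM\sqrt{|\Sigma|/N}\le\eta/4.
\]
Changing one sample point changes $\err(q)$ by at most $6M/N\le\eta/2$. By bounded differences,
\[
\Prob(\err(q)>\eta/2)\le p:=e^{-N/N_1},\qquad N_1:=288M^2/\eta^2.
\]

Let $\mathcal B$ be the set of $x$ with $\err(q^u(x,\cdot))>\eta$ for some $u$. By Fubini's theorem, $\E U(\mathcal B)\le mp$. To treat $x=\xi_j$, condition on $\xi_j$ and replace its occurrence in the empirical sum by an independent copy. This changes $\err$ by at most $\eta/2$, so $\Prob(\xi_j\in\mathcal B)\le mp$. Hence
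\begin{equation}\label{eq:good}
\err(q_0)\le\eta,\qquad\xi_1,\dots,\xi_N\notin\mathcal B,\qquad U(\mathcal B)\le\eta/M
\end{equation}
fails with probability at most $p(1+mN+mM/\eta)\le3mNp\le3mN_1e^{-N/(2N_1)}$. This is at most $\delta$ by the choice of $N$. The event~\eqref{eq:good} involves none of $K$, $\varphi$, $\alpha$ and $\beta$, and we assume from now on that it holds.

\subsection{Normalization and dynamic programming}

Suppose that $\err(q)\le\eta$. Let $z=\frac1N\sum_iq_i$ and $\hat q_j=q_j/(Nz)$. Since $1\in\mathcal F$, we have $|z-1|\le\eta\le1/2$, and so $\hat q_j\le2M/N$. This proves the claim on the transition probabilities. It also shows that $\hat k:=\sum_j\hat q_j\log(N\hat q_j)$ lies in $[0,D+1]$. Using $\frac1N\sum_iq_i\log q_i=z\hat k+z\log z$ and $|z\log z|\le3\eta/2$, we obtain, for all $F\in\mathcal F$ with $|F|\le1$,
\begin{equation}\label{eq:onestep}
\Big|\sum_j\hat q_jF(\xi_j)-\int qF\,\mathrm dU\Big|\le2\eta,\qquad|\hat k-\KL(q\|U)|\le4\eta(D+1).
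\end{equation}

By~\eqref{eq:chain}, the original problem is solved by $V_K=\hat V_K$, $V_k=\max_uQ_k$ and
\[
Q_k(\tau,x,u)=\alpha g(x,u)+\beta\kl(x,u)+\int q^u(x,x')V_{k+1}\big((\tau,\ell(x),u),x'\big)\,U(\mathrm dx'),
\]
with $J^*=\beta\KL(q_0\|U)+\int q_0V_0\,\mathrm dU$. We have $|V_k|,|Q_k|\le B$, and $V_k(\tau,\cdot)/B\in\mathcal F$ for all $k$ and $\tau$.

Compare this recursion with~\eqref{eq:dp} at a point $x\notin\mathcal B$. By~\eqref{eq:onestep}, one step adds an error of at most $2\eta B+4\eta(D+1)|\beta|\le6\eta B$ to the largest error of $\hat V_{k+1}$ at the sample points. None of these lies in $\mathcal B$, so backward induction gives
\[
|\hat Q_k(\tau,x,u)-Q_k(\tau,x,u)|\le6(K-k)\eta B\qquad\text{for }x\notin\mathcal B.
\]
One more application of~\eqref{eq:onestep}, with $q=q_0$, yields $|\hat J^*-J^*|\le6(K+1)\eta B$.

Finally, telescoping gives
\[
J^*-J^{\hat\mu}=\sum_{k=0}^{K-1}\E^{\hat\mu}\big[V_k(\tau,x_k)-Q_k(\tau,x_k,u_k)\big].
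\]
The bracket is at most $12K\eta B$ when $x_k\notin\mathcal B$, and at most $2B$ otherwise. Under any policy, $x_k$ has density at most $M$, so it lies in $\mathcal B$ with probability at most $\eta$. The sum is therefore at most $14K^2\eta B$. \qed

\end{document}
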